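# Nearly Tight Bounds for Individually Fair Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is $\alpha$-fair, or $\alpha$-IP-stable, if every data point's average distance to its own cluster is at most $\alpha$ times its average distance to any other cluster. For a single number of clusters $k$, one can achieve $\alpha=1$ on the real line and $\alpha=O(1)$ in every metric space. In this paper, we ask how fair a hierarchical clustering can be for all $k$ at once. For $n$ data points, the answer is $\sqrt{\log n}$ up to powers of $\log\log n$. On the negative side, there are data sets on the real line on which every hierarchy has $\alpha=\Omega(\sqrt{\log n/\log\log n})$. Hence no agglomerative or divisive method has a constant guarantee. On the positive side, we give a deterministic polynomial-time algorithm that computes, in every metric space, a hierarchy with $\alpha=O(\sqrt{\log n}\,(\log\log n)^{3/2})$.

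## 1 Introduction

In exploratory data analysis, the number of clusters is rarely known in advance. One usually computes a hierarchy, for example by linkage clustering, and leaves it to the user to pick a level. If the data points are people, then a fairness guarantee should hold whichever level is picked.

Kleindessner et al. (2020) call a clustering individually fair if no data point is, on average, closer to another cluster than to its own. They proved that on the real line such a clustering exists for every $k$. They also observed that linkage clustering can be quite unfair, asked whether standard algorithms can be modified to do better, and proposed a greedy heuristic for splitting the nodes of a linkage tree. Aamand et al. (2023) later showed that in every metric space and for every $k$, the fairness condition can be met up to a constant factor. However, the clusterings obtained for different values of $k$ need not be nested.

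For $k$-center and $k$-median, requiring nested solutions costs only a constant factor (Dasgupta and Long, 2005; Plaxton, 2006). One might expect the same for individual fairness. We show that this is false, and we determine the true cost up to lower-order factors. Our contributions are the following:

- We construct data sets on the real line on which every hierarchy has a level that violates fairness by a factor of $\Omega(\sqrt{\log n/\log\log n})$. These data sets have an exactly fair $k$-clustering for each $k$, so the loss is due to nesting alone.
- We show that every metric space has a hierarchy that is fair up to a factor of $O(\sqrt{\log n}\,(\log\log n)^{3/2})$, for every data point and every $k$. It can be computed in polynomial time. We are not aware of an earlier published bound that is sublinear in $n$ and covers all data points.

## 2 Fairness Notion

Let $\mathcal D$ be a set of $n$ data points with a metric $d$. For $x\in\mathcal D$ and a non-empty set $C\subseteq\mathcal D$, we write
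$$\bar d(x,C)=\frac1{|C|}\sum_{y\in C}d(x,y),\qquad B(x,r)=\{y\in\mathcal D: d(x,y)\le r\}.$$
A $k$-clustering is a partition of $\mathcal D$ into $k$ non-empty clusters, and $C(x)$ denotes the cluster of $x$. Logarithms without a subscript have base 2.

**Definition 1 (Approximately fair clustering; Kleindessner et al., 2020; Ahmadi et al., 2022).** Let $\operatorname{own}(x)=\bar d(x,C(x)\setminus\{x\})$, with $\operatorname{own}(x)=0$ if $C(x)=\{x\}$. A clustering is *$\alpha$-fair* if
$$\operatorname{own}(x)\le\alpha\cdot\bar d(x,C')$$
for every $x\in\mathcal D$ and every cluster $C'\neq C(x)$.

Note that $\bar d(x,C(x))\le\operatorname{own}(x)\le2\bar d(x,C(x))$.

**Definition 2 (Approximately fair hierarchy).** A *hierarchy* is a sequence $\mathcal C_n,\ldots,\mathcal C_1$ in which $\mathcal C_k$ is a $k$-clustering and $\mathcal C_{k-1}$ arises from $\mathcal C_k$ by merging two clusters. It is *$\alpha$-fair* if every $\mathcal C_k$ is $\alpha$-fair.

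It makes no difference to our bounds whether distinct data points may coincide. There are finitely many hierarchies, and the inequalities in Definition 1 are not strict. So if a sequence of distance functions converges to $d$ and each of them has an $\alpha$-fair hierarchy, then $d$ has one too.

### 2.1 Related Work and Concepts

**Individual Preference Stability.** Ahmadi et al. (2022) study Definition 1 under the name of IP-stability. They show that single linkage can be arbitrarily unfair. Using tree embeddings, they obtain $\alpha=O(\log^2 n/\varepsilon)$ if each point may be discarded with probability $\varepsilon$. For a single $k$, Aamand et al. (2023) achieve $\alpha=O(1)$ by ball carving, and Mosenzon and Vakilian (2024) achieve $\alpha=O(\log n)$ by a fast local search. Neither of these two algorithms produces nested clusterings. The baseline for hierarchies is single linkage, which is easily seen to be $(n-1)$-fair.

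**Fairness for Hierarchical Clustering.** Ahmadian et al. (2020) study hierarchies under group fairness constraints. Maity and Das (2026) study a different notion of individual fairness, phrased in terms of ultrametric embeddings.

**Techniques.** We use several known ideas. Choosing separated centers in decreasing order of the number of points around them is taken from Aamand et al. (2023). Moving on as long as a mass keeps multiplying is the idea behind region growing (Awerbuch, 1985). Trading off the radius of a ball against its mass appears in Mettu and Plaxton (2003). We also use Huffman trees (Huffman, 1952) and heavy paths (Sleator and Tarjan, 1983).

## 3 Lower Bound in the 1-dimensional Euclidean Case

**Theorem 1 (No hierarchy is fair up to a constant).** *There is a constant $c>0$ such that for all sufficiently large $n$, some set of $n$ distinct points on the real line has no $\alpha$-fair hierarchy with $\alpha\le c\sqrt{\log n/\log\log n}$.*

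The proof is in Appendix A. We put $2^i$ points at $(1+\gamma)^i$ for $i=0,\ldots,N$, where $\gamma$ is of order $1/\alpha^2$, and we put at least half of all points at the origin. A cluster that avoids the origin is concentrated near its right-most location, and it attracts the points just to the right of it. This forces the right ends of consecutive clusters to be within a relative distance of $O(\alpha\gamma)$. As long as there are two such clusters, none of them can therefore be merged with the origin. But if there is only one, then its left-most point strongly prefers the origin.

Theorem 1 applies to every linkage rule. It also applies to the splitting heuristic of Kleindessner et al. (2020), whatever tree it is run on, because that heuristic produces nested clusterings.

## 4 Upper Bound for General Metrics

Our algorithm has two stages. It first builds nested partitions at distance scales that grow by a factor $R$ of roughly $\sqrt{\log n}$. These partitions need not be fair enough themselves. It then turns them into single merges, which it schedules so that small clusters advance to larger scales earlier than large clusters do.

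The square root comes from balancing two cases. Fix a threshold $\Lambda$. Where the density of the data grows by less than a factor $\Lambda$ across a neighborhood, we find a good place to cut within $O(\log\Lambda)$ steps at the previous scale. Where it grows faster, we pass the points on towards the denser area, and this can happen only $\log n/\log\Lambda$ times in a row.

Let $q$ be the smallest positive integer such that $2^q\ge1200pq$, where $p=\max\{2,\lceil\sqrt{(\log n)/q}\,\rceil\}$. Set $R=2^q$ and $\Lambda=R^p$. Then
$$\Lambda\ge2R,\qquad \Lambda^p\ge n,\qquad 16\le q=O(\log\log n),\qquad R=O(\sqrt{\log n\log\log n}).$$
Let $\rho_0$ be half the smallest distance between two data points. For $l\ge0$, let
$$\rho_l=R^l\rho_0,\qquad t_l=20q\rho_l,\qquad w_l(x)=|B(x,\rho_l)|.$$
We say that a set $C$ is *$l$-near* $x$ if $\bar d(x,C)<\rho_l/64$.

### 4.1 Nested Partitions

Let $\mathcal P_0$ be the partition into singletons. For $l\geq1$ we obtain $\mathcal P_l$ from $\mathcal P_{l-1}$ in three steps, in which we write $\rho,t,w$ for $\rho_l,t_l,w_l$.

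We call the parts of $\mathcal P_{l-1}$ *atoms* and fix a point $z(a)\in a$ in each atom $a$. An atom $a$ *points to* an atom $a'\ne a$ if $a$ is $(l-1)$-near some point of $a'$. An atom that points to no atom is a *sink*.

**Step 1: Regions.** A point $z$ is a *peak* if $w(z')\le2w(z)$ for all $z'\in B(z,2\rho)$. The *score* of $z$ is $2R\,w(z)$ if $z$ is a peak, and $w(z)$ otherwise. Scan the points in non-increasing order of score. Declare a point a *site* if it is at distance more than $5\rho$ from all earlier sites. Each site $y$ gets a *region* $V_y$ as follows:

- Give $y$ all atoms that meet $B(y,3\rho/2)$, and let $a_y$ be a largest one of them. Starting from $a_y$, follow arbitrary pointers until a sink is reached or $p+1$ steps have been made. If the walk ends at a sink, give this sink to $y$ as well. The atoms given to $y$ so far form its *nucleus*.
- Give every atom $a$ that lies in no nucleus to a site that is within distance $(2q+7)\rho$ of $z(a)$ and has score at least $2R\,w(z(a))$.

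A *peak region* is a region whose site is a peak.

**Step 2: Cells.** A region is *concentrated at* $x$ if more than $3/4$ of its points lie in $B(x,\rho/4)$. If a non-peak region is concentrated at a point of some peak region, add it to one such peak region. The resulting sets, including the regions that were left alone, are the *cells*.

**Step 3: Parts.** For a cell $W$, let $W^+$ be a largest cell that has a point within distance $t$ of a point of $W$. Call $W$ *steep* if $|W^+|\ge\Lambda|W|$. Go through the cells in non-decreasing order of size and define
$$I(W)=\bigcup_{U\text{ steep},\ U^+=W}K(U),\qquad K(W)=\begin{cases}W\cup I(W),&|I(W)|\le|W|,\\ W,&|I(W)|>|W|.\end{cases}$$
The parts of $\mathcal P_l$ are the sets $K(W)$ for which $W$ is not steep and the sets $I(W)$ for which $|I(W)|>|W|$.

Once $\rho_l$ exceeds the diameter of $\mathcal D$, we have $\mathcal P_l=\{\mathcal D\}$ and stop. Let $A_l(x)$ be the part of $\mathcal P_l$ that contains $x$. The following lemma is proved in Appendix B.

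**Lemma 1 (Properties of the partitions).** *The construction is well defined, and the following holds for all $l\ge0$ and $x\in\mathcal D$.*

- *(a) At most one part of $\mathcal P_l$ is $l$-near $x$. If a part $A'\ne A_l(x)$ is $l$-near $x$, then $|A'|\le|A_l(x)|/R$.*
- *(b) $w_l(x)\le\Lambda|A_l(x)|$.*
- *(c) Every $A\in\mathcal P_l$ has a center $c(A)\in\mathcal D$ such that $d(x,c(A))\le t_l\big(3+2\log_\Lambda(|A|/w_l(x))\big)$ whenever $x\in A$.*
- *(d) If $l\ge1$, then $\bar d(x,A')\ge\rho_{l-1}/200$ for every part $A'\neq A_l(x)$ of $\mathcal P_l$.*
- *(e) If $l\ge1$, then the cell $W$ containing $x$ has diameter at most $t_l$, and $w_l(x)\le|W^+|$.*

### 4.2 Scheduling the Merges

The *Huffman tree* on a family of disjoint sets is obtained by repeatedly uniting the two smallest sets. We build one binary tree whose leaves are the data points, identifying each node with its set of leaves. For every $l\geq 1$ and every cell $W$ in the construction of $\mathcal P_l$, we create the following internal nodes, all of *rank* $l$:

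- the internal nodes of the Huffman tree on the atoms of $W$;
- the internal nodes of the Huffman tree on the sets $K(U)$ that form $I(W)$;
- if $0<|I(W)|\le|W|$, the node $K(W)$ with children $W$ and $I(W)$.

Ranks do not decrease towards the root, and the children of a node of rank $l$ are unions of parts of $\mathcal P_{l-1}$. The larger child of a node is *heavy* and the other child is *light*. Ties are broken arbitrarily, except that $W$ is the heavy child of a node of the third kind. Let $\operatorname{rep}(v)$ be the leaf reached from $v$ by following heavy children.

A node $v$ of rank $l$ with light child $u$ gets the *key* $(\Lambda R)^l\,|u|$. We start from singletons and process the internal nodes in non-decreasing order of their keys. Processing $v$ means merging the clusters that currently contain $\operatorname{rep}(u)$ and $\operatorname{rep}(v)$. These pairs of points form a spanning tree of $\mathcal D$, so we obtain a hierarchy. Note that $v$ may be processed before its heavy child has been assembled.

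Fix any clustering in this hierarchy with $1<k<n$ clusters. Let $T$ be the key of the last processed node, and let $\mu_l=T/(\Lambda R)^l$. We call a point $x$ *$j$-safe* if
$$\mu_{j+1}\ge2\min\big\{|A_j(x)|/R,\ w_j(x)\big\},$$
where $A_j(x)=\mathcal D$ for $j$ beyond the last partition. The next two lemmas are proved in Appendix C.

**Lemma 2 (Safe points are far from other clusters).** *If $x$ is $j$-safe, then $\bar d(x,C')\ge\rho_j/200$ for every cluster $C'\ne C(x)$.*

**Lemma 3 (Unsafe points are close to their own cluster).** *If $x$ is not $j$-safe, then $\operatorname{own}(x)\le424\,t_j$.*

Given $x$, let $j\ge0$ be the smallest index for which $x$ is not $j$-safe. It exists because $\mu_l\to0$. Every other cluster is at average distance at least $\rho_j/(200R)$ from $x$. For $j\geq1$ this follows from Lemma 2 applied to $j-1$, and for $j=0$ it follows from the choice of $\rho_0$. By Lemma 3, we have $\operatorname{own}(x)=O(q\rho_j)$. So the clustering is $O(qR)$-fair.

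The number of partitions is at most logarithmic in the ratio of the largest to the smallest distance. Hence the running time is polynomial in the encoding length of the distance matrix. This proves our main result:

**Theorem 2 (A nearly optimal fair hierarchy).** *Every metric space with $n$ points has an $O(\sqrt{\log n}\,(\log\log n)^{3/2})$-fair hierarchy, and such a hierarchy can be computed in deterministic polynomial time.*

## 5 Discussion

We showed that the best individual fairness guarantee for a hierarchical clustering is $(\log n)^{1/2+o(1)}$. This is true on the real line and in general metric spaces alike, whereas for a single $k$ the guarantee is constant in both settings. Our constants are large and have not been optimized, and we did not evaluate the algorithm empirically.

Several questions remain. Can the gap of $(\log\log n)^2$ between Theorems 1 and 2 be closed? Can the levels of a fair hierarchy also approximate a clustering objective? Finally, is there always a tree that has an $O(1)$-fair pruning for every $k$, if the prunings are not required to be nested?

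# Appendix

## A Proof of Theorem 1

Let $\alpha\ge1$, $\gamma=1/(25\alpha^2)$ and $y_i=(1+\gamma)^i$. Let $N$ be the smallest integer with $y_N\ge3\alpha$, so that $N=O(\alpha^2\log(3\alpha))$. Given $n\ge2^{N+2}$, put $2^i$ points at location $y_i$ for $i=0,\ldots,N$, and put the remaining points at $0$. The set $Z$ of points at $0$ contains at least half of all points.

We show that this data set has no $\alpha$-fair hierarchy. By the remark after Definition 2, the same then holds after a sufficiently small perturbation that makes the points distinct. The theorem follows because $N+2\le\log n$ for $\alpha=c\sqrt{\log n/\log\log n}$ with $c$ small and $n$ large.

Assume that there is an $\alpha$-fair hierarchy. Call a cluster *mixed* if it meets at least two locations.

*Claim 1: A mixed cluster contains all points of every location that it meets.*

Consider the first merge after which some point $x$ at a given location lies in a mixed cluster. Then $\operatorname{own}(x)>0$. Any other cluster meeting this location is not mixed and is therefore at average distance $0$ from $x$. By fairness, there is no such cluster. This proves the claim.

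Now consider the first merge that puts a point of $Z$ into a mixed cluster. By Claim 1, it merges $Z$ with a cluster $X$ that consists of whole locations. Let $\mathcal C$ be the clustering just before this merge.

We partition $\mathcal D\setminus Z$ into *groups*. Each mixed cluster of $\mathcal C$ is a group, and so is the set of all points at each remaining location. In particular, $X$ is a group. Replacing several clusters at one location by their union changes no average distance, so the fairness inequalities hold with groups in place of clusters.

The *top* of a group is its right-most location. Since $y_i-y_{i-h}\le h\gamma y_i$, a group $G$ with top $y_i$ satisfies
$$\bar d(y_i,G)\le\sum_{h\ge1}2^{-h}h\gamma y_i=2\gamma y_i.\tag{1}$$

*Claim 2: There are at least two groups.*

Otherwise, by (1), the point at $y_0=1$ has average distance at least $(1-2\gamma)y_N-1>\alpha$ to its own cluster, while its average distance to $Z$ is $1$.

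*Claim 3: Consecutive tops $y_i<y_{i'}$ satisfy $y_{i'}\le(1+7\alpha\gamma)y_i$.*

A point $x$ at $y_{i+1}$ lies in a group whose top is at least $y_{i'}$. By (1), we have $\operatorname{own}(x)\ge(1-2\gamma)y_{i'}-y_{i+1}$, and the average distance of $x$ to the group with top $y_i$ is at most $3\gamma y_i$. Fairness gives
$$(1-2\gamma)y_{i'}\le(1+\gamma+3\alpha\gamma)y_i\le(1+4\alpha\gamma)y_i.$$
The claim follows from $(1-2\gamma)(1+7\alpha\gamma)\ge1+4\alpha\gamma$.

Let $y$ be the top of $X$. By Claims 2 and 3, another group $G$ has a top $y'$ with $|y-y'|\le7\alpha\gamma y$. By (1),
$$\bar d(y,G)\le7\alpha\gamma y+2\gamma y'\le10\alpha\gamma y.$$
After $X$ is merged with $Z$, a point at $y$ has average distance at least $y/2$ to its own cluster. Fairness now requires $y/2\le10\alpha^2\gamma y=2y/5$, which is a contradiction. $\square$

## B Proof of Lemma 1

We use induction on $l$. For $l=0$ we have $w_0\equiv1$, and the only part that is $0$-near $x$ is $\{x\}$. So (a) to (c) hold with $c(\{x\})=x$.

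Let $l\ge1$. We write $\rho,t,w$ for the quantities with index $l$, and $\rho',t',w'$ for those with index $l-1$.

*Claim 1: Sizes grow by a factor of at least $R$ along a pointer. The union of the atoms on a walk along at most $p+1$ pointers has diameter at most $\rho/2$. In particular, every atom has diameter at most $\rho/2$.*

Let $a$ be $(l-1)$-near $x\in a'$, where $a'\neq a$. By (a), we have $|a'|\ge R|a|$. By Markov's inequality, at least half of $a$ lies in $B(x,\rho'/2)$. Let $\tilde x$ be one of these points. Both $w'(x)$ and $w'(\tilde x)$ are at least $|a|/2$. Applying (c) to $\tilde x\in a$ and to $x\in a'$ gives
$$d(c(a),c(a'))\le 4t'+\rho'/2+t'\Big(4+2\log_\Lambda\frac{|a'|}{|a|}\Big)\le t'\Big(9+2\log_\Lambda\frac{|a'|}{|a|}\Big).$$
Along a walk, the logarithms sum to at most $\log_\Lambda n\le p$. Also by (c), every point is within distance $(3+2p)t'$ of the center of its atom. So the diameter is at most
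$$\big(9(p+1)+2p+2(3+2p)\big)t'\le30pt'=600pq\rho/R\le\rho/2.$$

We record a consequence of Claim 1:
$$\text{if an atom $a$ meets }B(x,\rho/4),\text{ then }|B(x,\rho/4)|\le w(z(a)).\tag{2}$$

*Claim 2: Step 1 is well defined, and cells have diameter at most $t$. If $z$ is within distance $2\rho$ of a point of a cell $W$, then $w(z)\le|W^+|$. In particular, (e) holds.*

By Claim 1, the nucleus of a site $y$ lies in $B(y,2\rho)$, so the nuclei are disjoint. The nucleus contains $B(y,3\rho/2)$ and hence has at least $w(y)$ points.

From a point that is not a peak, we can move by at most $2\rho$ and more than double $w$. Starting from any $z$, after at most $q+1$ such moves we have reached a peak or multiplied $w$ by at least $2R$. Either way, the point reached has score at least $2R\,w(z)$. Within distance $5\rho$ of this point there is a site with at least the same score. So some site $y$ within distance $(2q+7)\rho$ of $z$ has score at least $2R\,w(z)$. Every site $y$ with such a score satisfies
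$$w(y)\ge w(z),\qquad\text{and}\qquad w(y)\ge2R\,w(z)\ \text{ if $y$ is not a peak}.\tag{3}$$

Regions thus have diameter at most $(4q+16)\rho$, and cells have diameter at most $3(4q+16)\rho+\rho/2\le t$. Finally, the cell containing the site $y$ found above has at least $w(z)$ points. As $(2q+9)\rho\le t$, it is a candidate for $W^+$ whenever $z$ is within distance $2\rho$ of a point of $W$.

*Claim 3: At most one region is concentrated at a given point $x$. Suppose that $V_y$ is concentrated at $x\in V_{y'}$, where $y'\ne y$. Then $y$ is not a peak and $|V_{y'}|\ge\frac34|V_y|$. If $y'$ is not a peak, then $|V_{y'}|\ge\frac32R|V_y|$.*

Let $V_y$ be concentrated at $x$, and let $B=B(x,\rho/4)$. Suppose that $B$ misses the nucleus of $y$. Then it meets another atom of $V_y$, and (2) and (3) give $|B|\le w(y)$. So $B$ contains at most half of $V_y$, a contradiction. Hence $d(x,y)\le9\rho/4$, and at most one site satisfies this.

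Now let $x\in V_{y'}$ with $y'\neq y$. Then $d(x,y)>3\rho/2$, so $B$ is disjoint from $B(y,\rho)\subseteq V_y$. If $y$ were a peak, then (2), applied to an atom of the nucleus, would give $|B|\le2w(y)$. The ball $B$ would then contain at most $2/3$ of $V_y$. So $y$ is not a peak.

Since $d(x,y')>5\rho-9\rho/4>2\rho$, the atom $a$ containing $x$ is not in the nucleus of $y'$. By (2), we have $w(z(a))\ge|B|\ge\frac34|V_y|$. The bounds on $|V_{y'}|$ now follow from (3) and $|V_{y'}|\ge w(y')$.

*Claim 4: If $A'\in\mathcal P_l$ is $l$-near $x$, then $A'$ contains a region $V$ that is concentrated at $x$ and has $|V|>\frac34|A'|$. If moreover $x\notin A'$, then $V$ is a cell and $|A_l(x)|\ge R|A'|$. In particular, (a) holds.*

A region that is not concentrated at $x$ is at average distance at least $\rho/16$ from $x$. Such regions therefore make up less than a quarter of $A'$. By Claim 3, the rest of $A'$ is a single region $V$, and no other part can be $l$-near $x$.

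Let $x\notin A'$. Then $V$ is not a peak region. If it had been added to a peak region in Step 2, Claim 3 would give $|A'|\ge\frac74|V|$, which is false. So $V$ is a cell, and the region of $x$ is not a peak region. By Claim 3, the region of $x$ has at least $\frac32R|V|\ge R|A'|$ points.

*Claim 5: Statements (b) and (c) hold.*

For a part of the form $K(W)$ or $I(W)$, choose any point of $W$ as its center. Let $W_0$ be the cell of $x$, and let $W_{i+1}=W_i^+$. By Step 3, there is an $h\ge0$ such that $W_0,\ldots,W_{h-1}$ are steep and $A=A_l(x)$ is the part $K(W_h)$ or the part $I(W_h)$. In both cases $|A|\ge|W_h|$.

By (e), we have $|W_1|\ge w(x)$, and hence $|W_h|\ge\Lambda^{h-1}w(x)$. This also holds for $h=0$, because then $W_0$ is not steep. We obtain (b) and $h\le1+\log_\Lambda(|A|/w(x))$. Statement (c) follows from $d(x,c(A))\le(2h+1)t$.

*Claim 6: Statement (d) holds.*

We may assume that $A'$ is $l$-near $x$, since otherwise $\bar d(x,A')\ge\rho/64$. Let $V=V_y$ be the cell from Claim 4. The part $A'$ cannot be a set $I(W)$ with $|I(W)|>|W|$, because every cell in $I(W)$ has at most $|W|/\Lambda$ points. So $A'=K(W)$ for a cell $W$ that is not steep. As $W$ makes up at least half of $K(W)$, we have $V=W$. Thus $V$ is not steep.

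Suppose that an atom $a\subseteq V$ with $|a|>|V|/2$ is $(l-1)$-near $x$. Then $a$ is not a sink. By Claim 1 and (3), an atom of $V$ outside the nucleus has at most $w(y)$ points, so it is no larger than the nucleus. Hence $a$ lies in the nucleus and is its unique largest atom.

If the walk from $a_y$ had ended at a sink, that sink would be a largest atom of the nucleus. So the walk made $p+1$ steps without reaching a sink, and $a=a_y$. The last atom of the walk lies in $B(y,2\rho)$ and has at least $R^{p+1}|a|>\Lambda|V|$ points. Each of its points $z$ therefore has $w(z)>\Lambda|V|$. By Claim 2, the cell $V$ is steep, a contradiction.

At most one atom is $(l-1)$-near $x$. It follows that at least half of $V$ lies in atoms that are not $(l-1)$-near $x$. Hence
$$\bar d(x,A')\ge\frac34\cdot\frac12\cdot\frac{\rho'}{64}\ge\frac{\rho'}{200}.\qquad\square$$

## C Proof of Lemma 2 and Lemma 3

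The light child of a node of rank $l$ has at most $\mu_l$ points if the node has been processed, and at least $\mu_l$ points otherwise. Call a node *complete* if all internal nodes in its subtree have been processed. The light child $u$ of a processed node $v$ is complete. Indeed, the internal nodes in the subtree of $u$ have rank at most that of $v$ and light children smaller than $u$, so they have smaller keys than $v$.

For every processed node $v$ with light child $u$, draw an edge from $\operatorname{rep}(u)$ to $\operatorname{rep}(v)$. The clusters are the components of this forest, and every point has at most one outgoing edge. So every cluster $C$ has a unique point $y$ without an outgoing edge, which we call its *leader*. We have
$$C=\{y\}\cup\bigcup\{u: u\text{ is the light child of a processed node $v$ with }\operatorname{rep}(v)=y\}.\tag{4}$$

*Claim 1: For every cluster $C$ there is an $l\ge1$ such that $|C|\ge\mu_l$ and $C$ is a union of parts of $\mathcal P_{l-1}$.*

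Let $y$ be the leader of $C$, and let $v$ be the highest complete node with $\operatorname{rep}(v)=y$. As there are at least two clusters, $v$ has a parent. Let $l$ be the rank of the parent.

The parent has not been processed. Otherwise, $y$ would have an outgoing edge if $v$ is light, and the parent would be complete if $v$ is heavy. So $|C|\geq|v|\ge\mu_l$. By (4), the cluster $C$ consists of $v$ and light children of nodes of rank at least $l$. All these sets are unions of parts of $\mathcal P_{l-1}$. This proves the claim. We call this $l$ the *rank* of $C$.

**Proof of Lemma 2:**

Let $l$ be the rank of $C'$. If $l\ge j+2$, then $C'$ is a union of parts of $\mathcal P_{j+1}$, and Lemma 1(d) gives $\bar d(x,C')\ge\rho_j/200$. If $|C'|\ge2w_j(x)$, then at least half of $C'$ lies outside $B(x,\rho_j)$, and $\bar d(x,C')\ge\rho_j/2$.

In the remaining case we have $\mu_{j+1}\le\mu_l\le|C'|<2w_j(x)$. Since $x$ is $j$-safe, it follows that $\mu_{j+1}\ge2|A_j(x)|/R$. By Lemma 1(b),
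$$\mu_j=\Lambda R\mu_{j+1}\ge2\Lambda|A_j(x)|\ge2w_j(x)>\mu_l,$$
and hence $l=j+1$. So $C'$ is a union of parts of $\mathcal P_j$ other than $A_j(x)$. By Lemma 1(a), at most one of them is $j$-near $x$, and it has at most $|A_j(x)|/R\le|C'|/2$ points. Therefore $\bar d(x,C')\ge\rho_j/128$. $\square$

**Proof of Lemma 3:**

Let $C=C(x)$ have leader $y$. Since $x$ is not $j$-safe,
$$|A_j(x)|>R\mu_{j+1}/2\qquad\text{and}\qquad w_j(x)>\mu_{j+1}/2.\tag{5}$$

*Claim 2: We have $d(x,y)\le9t_j$.*

Assume $x\ne y$. By (4), we have $y=\operatorname{rep}(v)$ for a processed node $v$ whose light child $u$ contains $x$. If $v$ had rank greater than $j$, then $u$ would contain $A_j(x)$ and have at most $\mu_{j+1}$ points, contradicting (5). So $v$ has rank at most $j$, and in particular $j\geq 1$.

Let $W_0$ be the cell of $x$ in the construction of $\mathcal P_j$, and let $W_{i+1}=W_i^+$. If $v\subseteq W_0$, then $d(x,y)\le t_j$. Otherwise $v$ has rank $j$, and there is an $i\geq 1$ such that $W_0,\ldots,W_{i-1}$ are steep and $v$ is either the node $K(W_i)$ or an internal node of the Huffman tree of $I(W_i)$. In both cases $u\supseteq W_{i-1}$. If $i\ge4$, then Lemma 1(e) and (5) give
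$$|u|\ge\Lambda^2w_j(x)>\Lambda^2\mu_{j+1}/2\ge\mu_j,$$
which is impossible for a processed node. So $i\le3$. The point $y$ lies in $W_i$ or in a cell $U$ with $U^+=W_i$. Hence $d(x,y)\le(2i+3)t_j\le9t_j$.

Let $E_l$ be the union of those sets $u$ in (4) whose parent has rank $l$.

*Claim 3: We have $|E_l|\le7\mu_l$, and $\bar d(y,E_l)\le7t_l$ if $E_l\ne\emptyset$.*

Let $W$ be the cell of $y$ in the construction of $\mathcal P_l$. A node of rank $l$ with representative $y$ lies in the Huffman tree of $W$, equals $K(W)$, or lies in the Huffman tree of $I(W^+)$. There are no others, because the next possible ancestor of rank $l$ is $K(W^+)$, whose heavy child is $W^+$.

In each of the two Huffman trees, consider the highest processed internal node $v$ with representative $y$, if there is one. Its light child has at most $\mu_l$ points. Suppose that its heavy child is an internal node of the same Huffman tree. Then the heavy child was formed in an earlier step of Huffman's algorithm, from two sets that are no larger than the light child of $v$. In that case $|v|\le3\mu_l$. So each Huffman tree contributes at most $3\mu_l$ points to $E_l$, and the node $K(W)$ contributes at most $\mu_l$.

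For the distance bound, we first show by induction on $|U|$ that $\bar d(z,K(U))\le3t_l$ for every cell $U$ and every $z\in U$. We have $\bar d(z,U)\le t_l$. If $I(U)\neq\emptyset$, the induction hypothesis gives $\bar d(z,I(U))\le2t_l+3t_l$. Since $U$ makes up at least half of $K(U)$, the average is at most $3t_l$.

The set $E_l$ is a disjoint union of a subset of $W$ and of sets $K(U)$ with $U^+\in\{W,W^+\}$. Every such $U$ has a point within distance $4t_l$ of $y$. Hence $\bar d(y,E_l)\le7t_l$.

*Claim 4: We have $|C|\ge R\mu_{j+1}/2$.*

If $C$ has rank at most $j$, then $|C|\ge\mu_j=\Lambda R\mu_{j+1}$. Otherwise $C$ is a union of parts of $\mathcal P_j$, so it contains $A_j(x)$ and the claim follows from (5).

The numbers $\mu_lt_l$ decrease by a factor of $\Lambda\ge2$ from one $l$ to the next. By (4) and Claims 3 and 4,
$$\sum_{z\in C}d(y,z)\le7t_j|C|+49\sum_{l>j}\mu_lt_l\le7t_j|C|+98R\mu_{j+1}t_j\le203\,t_j|C|.$$
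Together with Claim 2, this gives $\bar d(x,C)\le212\,t_j$, and hence $\operatorname{own}(x)\le424\,t_j$. $\square$
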